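# Hidden units, maximal ranks and multi-category Bayes decision theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funahashi (1998) showed that $2n$ hidden units suffice to approximate the a posteriori probability of two Gaussian classes in $R^n$, and left the multi-category case open. We consider $r$ classes with polynomial discriminant functions of degree $d\ge2$; Gaussian classes have $d=2$. First, we prove that the necessary and sufficient number of hidden units is

$$\bigl(1+O(n^{-1/6})\bigr)\,\frac{r-1}{n+r}\binom{n+d}{d},$$

uniformly in $r$ and $d$, unless $d=2$ and $r\in\{2,4,6\}$. No deeper network can do with asymptotically fewer weights. Second, we prove that if $d\ge3$ or $r\to\infty$, Back-Propagation from suitable initial weights reaches any prescribed accuracy with asymptotically the same number of units. Both results rest on an asymptotic solution of the maximal rank problem: over the real or complex numbers, the maximal rank of forms of degree $d\ge3$ in $n$ variables, and of $n\times n\times n$ tensors, is $1+o(1)$ times the generic rank as $n\to\infty$.

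*Keywords:* Three-layer neural network; Bayes decision theory; Multi-category classification; Back-Propagation; Waring rank; Tensor rank

## 1. Introduction

A neural network trained on class labels estimates the a posteriori probabilities as well as its architecture allows (Ruck et al., 1990; Richard and Lippmann, 1991). For two Gaussian classes in $R^n$, Funahashi (1998) proved that $2n$ hidden units allow arbitrary accuracy, and he proposed an extension to more categories. Ito and Srinivasan (2003, 2005) added direct connections from input to output. They showed that $n$ hidden units then suffice for two categories, and $n(n+1)/2$ for any number. These are upper bounds, and they leave three problems:

1. How many hidden units are necessary and sufficient for $r$ categories?
2. Can a network with more layers solve the same problems with fewer weights?
3. Does learning by Back-Propagation (B-P) need more units than approximation does?

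We show that, apart from three exceptional cases, a three-layer network needs asymptotically one weight for each coefficient of the discriminant functions. Further layers save nothing. If the degree is at least three or there are many categories, B-P needs asymptotically no further units.

The difficulty is algebraic. We must write *every* system of real forms with few powers of linear forms (cf., Kileel et al., 2019). The rank of a *generic complex* form is known (Alexander and Hirschowitz, 1995). For the maximal rank in many variables, the best bound known to us is twice the generic rank (Blekherman and Teitler, 2015). For complex $n\times n\times n$ tensors, the maximal rank has been known to lie between about $n^2/3$ and about $n^2/2$ since Atkinson and Stephens (1979). We close both gaps asymptotically.

Funahashi's construction uses two hidden units whose linear terms cancel. We construct large groups of units which cancel one another while losing only a vanishing fraction of their degrees of freedom. We then combine these groups by an argument of Nenashev (2017).

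## 2. Feedforward neural networks and a posteriori probabilities

Let $n,r,d\ge2$ and $k=r-1$. The classes are $\omega_1,\dots,\omega_r$. We assume that the density $p(x)$ of the pattern $x\in R^n$ is positive and has moments of all orders. The problem has *degree $d$* if the Bayes discriminant functions

$$g_i(x)=\log\frac{p(\omega_i|x)}{p(\omega_r|x)}\qquad(i=1,\dots,k)$$

are polynomials of degree at most $d$. Let $\mathcal P$ be the space of all such maps $g=(g_1,\dots,g_k)$, with the Euclidean norm of the coefficients. Its dimension is $k(E+1)$, where

$$E=\binom{n+d}{d}-1.$$

Gaussian problems have degree 2. Conversely, every $g$ of degree 2 comes from Gaussian classes: put $g_r=0$ and take $p(\omega_i)p(x|\omega_i)$ proportional to $\exp(g_i(x)-\lambda|x|^2)$ with $\lambda$ large. All results below for $d=2$ remain true if only Gaussian problems are admitted.

The vector of a posteriori probabilities is $\pi(g(x))$, where

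$$\pi(u)=\frac{(e^{u_1},\dots,e^{u_k},1)}{1+e^{u_1}+\dots+e^{u_k}}.$$

A three-layer network with $m$ hidden units has the output $\pi(F(x))$, where

$$F(x)=\tau+\sum_{i=1}^m c_i\,\sigma(w_i\cdot x+\theta_i),\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad c_i,\tau\in R^k .$$

It has $m(n+r)+k$ weights, and it decides for the class with the largest output. For $r=2$ it is Funahashi's network.

With infinitely many learning samples, the mean-squared error and the cross-entropy are, up to additive constants,

$$e^2(F)=\int|\pi(F)-\pi(g)|^2p\,dx,\qquad L(F)=\int\sum_{i=1}^r\pi_i(g)\log\frac{\pi_i(g)}{\pi_i(F)}\,p\,dx .$$

Pinsker's inequality gives $e^2\le2L$. If $e^2\to0$, the probability of misclassification tends to the Bayes risk.

Let $h(n,r,d)$ be the least $m$ such that $\inf e^2=0$ for every problem of degree $d$. Let $h_0(n,r,d)$ be the least $m$ with which the Bayes risk can be approached for every such problem. Then $h_0\le h$. No bound is imposed on the weights.

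## 3. Sums of powers of linear forms

Let $K$ be the real or complex field. Let $H$ be the space of $k$-tuples of forms of degree $d$ in $n$ variables over $K$, so that

$$\dim H=kD,\qquad D=\binom{n+d-1}{d}.$$

A *term* is an expression $c\,\ell^d$, where $c\in K^k$ and $\ell$ is a nonzero linear form. The *rank* of an element of $H$ is the least number of terms whose sum it is. Counting dimensions shows that the maximal rank is at least $kD/(n+k-1)$.

The *tangent space* of $c\,\ell^d$ is

$$\{c'\ell^d+c\,\ell^{d-1}\ell' : c'\in K^k,\ \ell'\text{ linear}\}.$$

A *relation* is a list of terms with sum zero. We call it *regular* if the tangent spaces of its terms span $H$. Let $Z(n,k,d)$ be the least length of a regular relation. The same definitions apply to $K^n\otimes K^n\otimes K^n$, with terms $a\otimes b\otimes c$.

At a regular relation, the map $(c_i,\ell_i)_i\mapsto\sum c_i\ell_i^d$ has value zero and a surjective differential. Its image therefore contains a neighborhood of zero. By scaling the $c_i$, the image is all of $H$. Hence

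$$\text{maximal rank}\le Z(n,k,d)\le D. \tag{1}$$

For the second inequality, take a basis of the forms consisting of $d$th powers, and put all $c_i=0$.

A list of terms with spanning tangent spaces, followed by their negatives, is a regular relation. This gives the factor two of Blekherman and Teitler (2015). Tangent spaces at linearly dependent terms also underlie the approximate algorithms of Schönhage (1981); see Landsberg (2012). Our task is to obtain the cancellation almost free of cost.

## 4. The number of hidden units in multi-category classification problems

### 4.1. Relationship between hidden units, ranks and learning

We begin with a lower bound which does not depend on the architecture. A classifier with $J$ real parameters is a map $R^n\times R^J\to\{1,\dots,r\}$. We call it *definable* if its graph is definable in an o-minimal expansion of the real field. This includes every finite network built from arithmetic operations, comparisons and exponentials (Wilkie, 1996), and so sigmoid, ReLU and softmax networks of any depth.

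We use the following facts (van den Dries, 1998). Definable sets are Borel, and definable subsets of $R$ have finite boundary. Projection and closure do not increase dimension. A definable set with finite fibers over $R^J$ has dimension at most $J$. A definable set of less than full dimension has measure zero.

**Theorem 1.** *If a definable classifier with $J$ parameters can approach the Bayes risk for every problem of degree $d$, then $J\ge kE$.*

**Proof.** Take $k$ points $a_i$ far apart. Perturb $1-|x-a_i|^2$ slightly to an irreducible polynomial $g_i^0$ of degree $d$. Choose a small closed ball $B_i$, centered at a zero of $g_i^0$, on which $\partial g_i^0/\partial x_1\ne0$ and all the other $g_j^0$ are negative.

By irreducibility, a polynomial of degree at most $d$ which vanishes at the zeros of $g_i^0$ inside $B_i$ is a constant multiple of $g_i^0$. Hence there are $E$ such zeros $x_{i1},\dots,x_{iE}$ whose evaluation functionals are linearly independent.

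Consider the segments $x_{ij}+z+te_1$, $|t|<\delta$, where $e_1$ is the first unit vector and $\delta$ is small. For $(g,z)$ in a small product neighborhood of $(g^0,0)$, the polynomial $g_i$ has exactly one zero $t_{ij}(g,z)$ on the $(i,j)$th segment. The Bayes decision is $\omega_r$ on one side of this zero and $\omega_i$ on the other. By the independence of the functionals, the map

$$g\mapsto t(g,z)=(t_{ij}(g,z))\in R^{kE}$$

is a submersion.

Let $A_z$ be the set of tuples $(t_{ij})$ with the following property: for some value of the parameters, each $t_{ij}$ is a boundary point of the part of its segment which the classifier assigns to $\omega_r$. Each parameter value contributes finitely many tuples. So the closure $\bar A_z$ has dimension at most $J$. If $J<kE$, then for each $z$ we have $t(g,z)\notin\bar A_z$ for almost every $g$.

Now fix $g$, and take parameters whose risks tend to the Bayes risk. The decisions converge in measure on each $B_i$ to the Bayes decision. Along a subsequence they converge in measure on all the segments, for almost every $z$. For such $z$ we have $t(g,z)\in\bar A_z$.

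The set of pairs $(g,z)$ with $t(g,z)\in\bar A_z$ is definable, hence measurable. The two conclusions contradict Fubini's theorem. *q.e.d.*

The upper bounds come from two propositions. Here and below, $C$ denotes an absolute constant.

**Proposition 1.** *The following hold over the real and the complex field.*

*(a) If $d\ge3$, then $Z(n,k,d)\le(1+Cn^{-1/5})\,kD/(n+k)$.*

*(b) If $d=2$, then $Z(n,k,2)\le(1+Ck^{-1/5}+Cn^{-1/6})\,kD/(n+k)$.*

*(c) The space of $n\times n\times n$ tensors has a regular relation of length at most $(1+Cn^{-1/5})\,n^2/3$.*

**Proposition 2.** *If $k\notin\{1,3,5\}$, the real $k$-tuples of quadratic forms of rank at most $k(n+1)/2+1$ are dense in $H$.*

Proposition 1, inequality (1) and the dimension count give the following theorem.

**Theorem 2.** *Over the real or complex field, the maximal rank of a form of degree $d\ge3$ in $n$ variables is*

$$\bigl(1+O(n^{-1/5})\bigr)\,\frac1n\binom{n+d-1}{d},$$

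*uniformly in $d$. The maximal rank of an $n\times n\times n$ tensor is $(1+O(n^{-1/5}))\,n^2/3$.*

It is essential that $n$ grows. For $n=3$ and $d\to\infty$, the ratio of the maximal to the generic complex rank tends to $3/2$ (De Paris, 2016).

A regular relation also provides initial weights for learning. The proof of the next theorem follows the method of lazy training (Chizat et al., 2019; cf., Oymak and Soltanolkotabi, 2019). In that method a zero initial output is usually obtained by doubling the units. We use the relation instead. By B-P we mean the gradient flow of $L$ in all the weights.

**Theorem 3.** *Let $m=Z(n+1,k,d)$, over the real field. For each $\epsilon\in(0,1)$ there are initial weights for the network with $m$ hidden units, and learning rates for the three groups $(c_i,\tau)$, $(w_i)$ and $(\theta_i)$, which depend only on $n,r,d,\epsilon$ and have the following property. For every problem of degree $d$, B-P satisfies*

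$$\lim_{t\to\infty}L=O(\sqrt\epsilon)\qquad(\epsilon\to0).$$

*In particular, $h(n,r,d)\le Z(n+1,k,d)$.*

**Proof.** Constants in this proof may depend on $n,r,d$ and the problem, but not on $\epsilon$.

Take a regular relation in the variables $x_0,\dots,x_n$. After a linear change of variables, every linear form in it involves $x_0$. Normalize this coefficient to 1, which does not change the tangent spaces, and put $x_0=1$. We obtain a point $(a_i^0,v_i^0)_i$ at which the map

$$(a_i,v_i)_i\mapsto\sum_{i=1}^m a_i(1+v_i\cdot x)^d\in\mathcal P \tag{2}$$

vanishes and has a surjective differential.

Choose $\theta^0$ with $\sigma^{(j)}(\theta^0)\ne0$ for $0\le j\le d$. Write

$$c_i=\epsilon^{-d-1/2}a_i,\qquad \tau=\epsilon^{-d-1/2}b,\qquad w_i=\epsilon v_i .$$

Put $\xi=(a_i,v_i,\theta_i,b)$ and $\Lambda(\xi)=L(F_\xi)$. We run the gradient flow of $\Lambda$ from $\xi^0=(a_i^0,v_i^0,\theta^0,0)$. This is B-P with learning rates $\epsilon^{-2d-1}$, $\epsilon^2$ and $1$. It exists for all time because $\Lambda$ is smooth and nonnegative.

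Define

$$\Psi(\xi)=b+\sum_{i=1}^m\sum_{j=0}^d a_i\frac{\sigma^{(j)}(\theta_i)}{j!}(v_i\cdot x)^j .$$

For $b=0$ and $\theta_i=\theta^0$, this is (2) with each homogeneous part multiplied by a nonzero constant. Hence $\Psi(\xi^0)=0$, and $d\Psi$ has a bounded right inverse on a ball $B$ around $\xi^0$. The ball does not depend on $\epsilon$.

Let $q_\xi\in\mathcal P$ be obtained from $\Psi(\xi)$ by multiplying the part of degree $j$ by $\epsilon^{j-d-1/2}$. Each of these factors is at least $\epsilon^{-1/2}$. So on $B$ the differential of $\xi\mapsto q_\xi$ has a right inverse of norm $O(\sqrt\epsilon)$. The derivatives of $\sigma$ are bounded, so Taylor's formula gives

$$|F_\xi-q_\xi|+|\partial_\xi(F_\xi-q_\xi)|=O\bigl(\sqrt\epsilon\,(1+|x|)^{d+1}\bigr)\qquad(\xi\in B). \tag{3}$$

The functional $L$ is convex, and it is Lipschitz in $L^1(p)$. In particular, $\Lambda\le\Lambda(\xi^0)=L(0)+O(\sqrt\epsilon)=O(1)$ along the flow. On $\mathcal P$, the Hessian of $L$ at its minimum $g$ is positive definite. By convexity, $\|q-g\|^2=O(L(q))$ wherever $L(q)$ is bounded. Thus, while the flow is in $B$,

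$$\|q_\xi-g\|^2=O(\Lambda+\sqrt\epsilon).$$

Choose a direction $\zeta$ with $dq_\xi(\zeta)=q_\xi-g$ and $|\zeta|=O(\sqrt\epsilon\,\|q_\xi-g\|)$. By (3), $dF_\xi(\zeta)$ differs from $F_\xi-g$ by $O(\sqrt\epsilon)$ in $L^1(p)$. Convexity and $L(g)=0$ give

$$\nabla\Lambda\cdot\zeta\ge\Lambda-\kappa\sqrt\epsilon$$

for a constant $\kappa\ge1$. So, as long as $\xi\in B$ and $\Lambda\ge2\kappa\sqrt\epsilon$, we have $|\nabla\Lambda|\ge\kappa'\sqrt{\Lambda/\epsilon}$ for a constant $\kappa'>0$.

During this time $\Lambda$ decreases exponentially, and

$$|\dot\xi|=\frac{-\dot\Lambda}{|\nabla\Lambda|}\le-\frac{2\sqrt\epsilon}{\kappa'}\frac{d}{dt}\sqrt\Lambda .$$

The path therefore has length $O(\sqrt\epsilon)$, and for small $\epsilon$ it cannot leave $B$. Hence $\Lambda\le2\kappa\sqrt\epsilon$ after a finite time, and $\Lambda$ does not increase afterwards. *q.e.d.*

We now obtain the main theorem of this paper.

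**Theorem 4. (Main Theorem)** *Let $M=(r-1)E/(n+r)$. Suppose that $d\ge3$, or that $d=2$ and $r\notin\{2,4,6\}$. Then*

$$\Bigl(1-\frac1E\Bigr)M\le h_0(n,r,d)\le h(n,r,d)\le(1+Cn^{-1/6})\,M .$$

*The three-layer network with $h(n,r,d)$ hidden units has at most $1+Cn^{-1/6}$ times as many weights as any definable classifier which can approach the Bayes risk for all these problems. If $d=2$, then also*

$$h(n,r,2)\le\frac{(r-1)(n+3)}2+1. \tag{4}$$

**Proof.** Theorem 1 gives $h_0(n+r)+k\ge kE$, which is the lower bound.

For $d\ge3$, the upper bound follows from Theorem 3 and Proposition 1(a), because $D=E+1$ in $n+1$ variables. For $d=2$ and $k\ge n^{5/6}$, it follows in the same way from Proposition 1(b). For $d=2$ and $k<n^{5/6}$, it follows from (4), whose right hand side is $(1+r/n)M+1$. The statement on weights then follows from Theorem 1.

To prove (4), suppose that the quadratic part of $g$ is $\sum_{i=1}^m c_i\ell_i^2$. As $\epsilon\to0$,

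$$\frac{2\sigma(\theta^0+\epsilon\ell_i)}{\epsilon^2\sigma''(\theta^0)}=\ell_i^2+(\text{an affine function depending on }\epsilon)+o(1),$$

uniformly on compact sets. So, up to an arbitrarily small error, $g$ is a network with $m$ units plus an affine map. By the first-order Taylor formula, each of the $k$ components of this affine map can be approximated by one more unit.

By Proposition 2, every $g$ is thus a locally uniform limit of networks with at most $k(n+1)/2+1+k$ units. Dominated convergence gives $e^2\to0$. *q.e.d.*

For a fixed number $r\notin\{2,4,6\}$ of Gaussian classes, the answer is therefore $(r-1)n/2+O(1)$. The case $r=2$ is a true exception. A network with fewer than $n$ units is constant in some direction, so it cannot approximate a spherical decision region, whereas $M$ is about $n/2$.

Propositions 1 and 2 are proved in the next two subsections.

### 4.2. Proof of Proposition 1

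The group $G=GL_k\times GL_n$ acts irreducibly on $H$. It maps terms to terms, and their tangent spaces to the corresponding tangent spaces. The same holds for $G=GL_n^3$ acting on tensors. Lemmas 1 and 2 apply to both cases.

Lemma 1 is the argument of Nenashev (2017), which Taveira Blomenhofer and Casarotti (2023) extended to irreducible representations. We give the proof in the form needed here.

**Lemma 1.** *Let $W\subset H$ be a subspace of dimension $\nu\ge1$. Then $H$ is the sum of at most $\dim H/\nu+\nu$ translates $\gamma W$ with $\gamma\in G$.*

**Proof.** "Generic" will mean outside the zero set of a nonzero polynomial in the matrix entries. Finitely many generic conditions can be satisfied together.

Put $V(\gamma_1,\dots,\gamma_t)=\sum_i\gamma_iW$. Its maximal dimension $s_t$ is attained generically. Put $s_0=0$ and $\delta_t=s_t-s_{t-1}$, so that $\delta_1=\nu$. Dimensions are unchanged by a common translation, so one of $t+1$ generic translates may be taken to be $W$ itself. Thus, generically,

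$$\dim\bigl(W\cap V(\gamma_1,\dots,\gamma_t)\bigr)=\nu-\delta_{t+1}. \tag{5}$$

In particular, $\delta_t$ is nonincreasing.

We claim that $\delta_{t+1}=\delta_{t+2}<\nu$ implies $s_t=\dim H$. Take generic $\gamma_1,\dots,\gamma_{2t}$ and put

$$I_j=W\cap V(\gamma_{j+1},\dots,\gamma_{j+t})\qquad(0\le j\le t).$$

By (5), $I_j$ and $I_{j+1}$ are nonzero, and both equal $W\cap V(\gamma_{j+1},\dots,\gamma_{j+t+1})$. Hence $I_0=I_t$.

Fix generic $\gamma_1,\dots,\gamma_t$ and a nonzero $v\in I_0$. Since $I_t$ depends only on the other $t$ elements, we have $v\in V(\gamma')$ for generic $\gamma'\in G^t$. By translation, for each fixed $\gamma\in G$ we also have $\gamma v\in V(\gamma')$ for generic $\gamma'$. By irreducibility, finitely many vectors $\gamma v$ span $H$. So $V(\gamma')=H$ generically, which proves the claim.

The sequence $\delta_t$ takes the value $\nu$ at most $\dim H/\nu$ times. By the claim, it takes each of the values $1,\dots,\nu-1$ at most once, and it vanishes only after $H$ has been filled. *q.e.d.*

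**Lemma 2.** *Suppose that a relation has $N$ terms whose tangent spaces span a space of dimension at least $\nu\ge1$. Then there is a regular relation of length at most*

$$\frac N\nu\dim H+N\nu .$$

**Proof.** Apply Lemma 1 to a $\nu$-dimensional subspace of this span, and join the corresponding translates of the relation. *q.e.d.*

We therefore need relations of moderate length in which $\nu/N$ is close to $n+k$.

**Lemma 3.** *Let $d\ge3$, $s\ge1$ and $2s+1\le n$. Put $e=\lceil s/(d-2)\rceil$ and $u=(d-2)e$. There is a relation with*

$$N=(s+2)(u+2),\qquad \nu=(s+1)(u+1)(n+k-2s-1).$$

**Proof.** Name some of the variables $x_0,x_1,\dots,x_s,y_1,\dots,y_e$. Since $e\le s$, at least $n-2s-1$ variables are unused. Put

$$\ell_{\alpha\beta}=x_0+\sum_{i=1}^s\alpha^ix_i+\sum_{j=1}^e\beta^jy_j .$$

Each monomial in $\ell_{\alpha\beta}^d$ has at most one factor from $x_1,\dots,x_s$, or at most $d-2$ factors from $y_1,\dots,y_e$. Its coefficient accordingly has degree at most $s$ in $\alpha$, or at most $u$ in $\beta$. A mixed finite difference annihilates it in either case. So for a fixed $c\ne0$,

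$$\sum_{\alpha=0}^{s+1}\sum_{\beta=0}^{u+1}(-1)^{\alpha+\beta}\binom{s+1}\alpha\binom{u+1}\beta\,c\,\ell_{\alpha\beta}^d=0 .$$

Write $y_0=x_0$. The coefficient of $x_iy_{j_1}\cdots y_{j_{d-2}}$ in $\ell_{\alpha\beta}^{d-1}$ is a positive multiple of $\alpha^i\beta^{j_1+\dots+j_{d-2}}$. All $\alpha^i\beta^j$ with $0\le i\le s$ and $0\le j\le u$ occur in this way, and they are linearly independent functions on the grid of summation. Hence the forms $\ell_{\alpha\beta}^{d-1}$ span a space $U$ of dimension at least $(s+1)(u+1)$. Multiplying the monomials by $x_0$ gives the same bound for the span $U'$ of the forms $\ell_{\alpha\beta}^d$.

The span of the tangent spaces contains $K^k\otimes U'$. It also contains $c\,z\,U$ for each unused variable $z$. These spaces involve disjoint sets of monomials, so their sum is direct. *q.e.d.*

**Lemma 4.** *Let $d=2$, and let $s$ be a power of two with $s\le k$ and $2s\le n$. There is a relation with*

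$$N=s^2+4s,\qquad \nu=s^2(n+k-2s).$$

**Proof.** Let all indices range over the vector space with $s$ elements over $\mathbb F_2$. Take distinct variables $x_\alpha,y_\alpha$ and independent vectors $c_\alpha\in K^k$. Put $\hat x_\chi=\sum_\alpha(-1)^{\chi\cdot\alpha}x_\alpha$, and define $\hat y_\chi$ and $\hat c_\chi$ likewise. Orthogonality of characters gives

$$\sum_{\alpha,\beta}c_{\alpha+\beta}\,x_\alpha y_\beta=\frac1s\sum_\chi\hat c_\chi\,\hat x_\chi\hat y_\chi . \tag{6}$$

Therefore

$$\sum_{\alpha,\beta}c_{\alpha+\beta}(x_\alpha+y_\beta)^2-\sum_\alpha\hat c_0(x_\alpha^2+y_\alpha^2)-\frac1{2s}\sum_\chi\hat c_\chi\bigl[(\hat x_\chi+\hat y_\chi)^2-(\hat x_\chi-\hat y_\chi)^2\bigr]=0 .$$

This relation has $s^2+4s$ terms.

The $s^2$ forms $(x_\alpha+y_\beta)^2$ are independent, as the monomials $x_\alpha y_\beta$ show. With arbitrary coefficient vectors they give $ks^2$ tangent directions. The $s^2$ elements $c_{\alpha+\beta}(x_\alpha+y_\beta)$ are independent, as the components $c_{\alpha+\beta}x_\alpha$ show. Multiplied by the unused variables, they give $s^2(n-2s)$ further independent directions. *q.e.d.*

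We now choose $s$. By (1),

$$Z\le D=\Bigl(1+\frac nk\Bigr)\frac{kD}{n+k}. \tag{7}$$

By increasing $C$, we may therefore assume in all three parts that $n$ exceeds an absolute constant.

(a) If $k>n^2$, use (7). Otherwise $(n+k)^2/k\le(n+1)^2$. Put $s=\lfloor n^{1/5}\rfloor$. Since $s\le u\le s+d-3$, Lemmas 2 and 3 give

$$Z\le\Bigl(1+\frac1s\Bigr)^2\frac{kD}{n+k-2s-1}+(s+2)^2(s+d)^2(n+k).$$

The first summand is $(1+O(n^{-1/5}))\,kD/(n+k)$. For $n\ge3$,

$$D=\binom{n+2}3\prod_{j=4}^d\frac{n+j-1}j\ge\binom{n+2}3\frac{(d+1)(d+2)}{20}\ge\frac{n^3d^2}{120}.$$

So the ratio of the second summand to $kD/(n+k)$ is $O(s^4/n)=O(n^{-1/5})$, uniformly in $d$ and $k$.

(b) If $k>n^{7/6}$, use (7). Otherwise let $s$ be the largest power of two not exceeding $\min(k^{1/5},n^{1/6})$. Lemmas 2 and 4 give

$$Z\le\Bigl(1+\frac4s\Bigr)\frac{kD}{n+k-2s}+5s^4(n+k).$$

The first summand is as required. The ratio of the second to $kD/(n+k)$ is at most $10s^4(n+k)^2/(kn^2)$. This is at most $40k^{-1/5}$ for $k\le n$, and at most $40n^{-1/6}$ for $n\le k\le n^{7/6}$.

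(c) Read (6) as a relation among $N=s^2+s$ tensors of rank one. In the terms on its left hand side, any two of the indices $\alpha+\beta$, $\alpha$, $\beta$ take all $s^2$ pairs of values. Replacing the remaining factor by an unused basis vector gives $\nu=3s^2(n-s)$ independent tangent directions in all. Lemma 2 yields a regular relation of length at most

$$\Bigl(1+\frac1s\Bigr)\frac{n^3}{3(n-s)}+6s^4n .$$

Take for $s$ the largest power of two not exceeding $n^{1/5}$. This completes the proof of Proposition 1.

### 4.3. Proof of Proposition 2

In this subsection the field is real and $d=2$. The next lemma is the symmetric counterpart of a known fact on pairs of matrices (cf., ten Berge and Kiers, 1999).

**Lemma 5.** *For a dense set of pairs $(A,B)$ of quadratic forms, both forms are combinations of the same $n+1$ squares $\ell_0^2,\dots,\ell_n^2$, where $\ell_1,\dots,\ell_n$ is a basis of the linear forms.*

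**Proof.** We may assume that $B$ is nonsingular and that $B^{-1}A$ has distinct eigenvalues. Then $R^n$ splits, orthogonally for both forms, into a line for each real eigenvalue and a plane for each conjugate pair $\mu,\bar\mu$. Each line needs one square.

On each plane, normalizing a complex eigenvector gives a complex coordinate $\zeta$ with $B=\mathrm{Re}\,\zeta^2$ and $A=\mathrm{Re}\,\mu\zeta^2$. So on the sum of the planes, the pair is determined up to a change of basis by its monic characteristic polynomial $f$. Let $q=\deg f$. It suffices to construct one pair with this polynomial from $q+1$ squares.

Take distinct real numbers $t_0,\dots,t_q$ and write

$$\frac{f(t)}{\prod_i(t-t_i)}=\sum_{i=0}^q\frac{\rho_i}{t-t_i}.$$

Since $f$ has no real zero, all $\rho_i\ne0$. On the hyperplane $z_0+\dots+z_q=0$ put

$$B=\sum_i z_i^2/\rho_i,\qquad A=\sum_i t_iz_i^2/\rho_i .$$

In the coordinates $z_1,\dots,z_q$, the form $\sum_i a_iz_i^2$ has determinant $\sum_i\prod_{j\ne i}a_j$. Hence $\det(tB-A)=f(t)/\prod_i\rho_i$, as required. *q.e.d.*

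**Lemma 6.** *Let $n$ be even. Every 5-tuple of quadratic forms is a sum of $7n/2$ terms, in which $n$ of the linear forms may be prescribed to be any given basis.*

**Proof.** Write the basis as $x_i,\ x_i+y_i$ $(1\le i\le n/2)$, and put $\ell_i(t)=x_i+ty_i$. Let $c_i(t)$ be polynomials of degree at most 3 with values in $R^5$. Since $c_i(t)\ell_i(t)^2$ has degree at most 5 in $t$,

$$\sum_i\sum_{t=0}^6(-1)^t\binom6t c_i(t)\,\ell_i(t)^2=0 .$$

We vary all the coefficient vectors in this relation, but only the linear forms with $t=2,\dots,6$. As in the proof of (1), it suffices to show that the differential is surjective for some choice of the $c_i$.

Varying the coefficient vectors gives all multiples of $x_i^2$, $x_iy_i$ and $y_i^2$. Varying the linear forms gives $c_i(t)\ell_i(t)z$ for every linear form $z$ and five values of $t$. Since the degree in $t$ is at most 4, it gives these elements for all $t$.

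It remains to obtain, for $i\ne j$, the 20-dimensional space of multiples of $x_ix_j$, $y_ix_j$, $x_iy_j$ and $y_iy_j$. A linear functional on this space is given by four vectors $P,Q,R,S\in R^5$, in this order. It annihilates the elements just found if, identically in $t$,

$$c_i(t)\cdot(P+tQ)=c_i(t)\cdot(R+tS)=c_j(t)\cdot(P+tR)=c_j(t)\cdot(Q+tS)=0 .$$

These are 20 linear equations in 20 unknowns. Their determinant is a polynomial in the coefficients of $c_i$ and $c_j$. If it is not identically zero, a generic choice works for all pairs $i\ne j$ at once.

Take $c_i=(1,t,t^2,t^3,0)$ and $c_j=(0,2t^3,t^2,t,1)$. For $(U,V)=(P,Q)$ and $(R,S)$, the equations are

$$U_1=0,\quad U_2=-V_1,\quad U_3=-V_2,\quad U_4=-V_3,\quad V_4=0 .$$

For $(U,V)=(P,R)$ and $(Q,S)$, they are

$$U_5=0,\quad U_4=-V_5,\quad U_3=-V_4,\quad 2U_2=-V_3,\quad V_2=0 .$$

Thus $P_1,R_1,Q_4,S_4,P_5,Q_5,R_2,S_2$ vanish. Then $S_1,S_5,Q_3,P_4,R_5,R_3,P_2,Q_1$ vanish in turn. The remaining equations give $Q_2=-P_3=R_4=-S_3=2Q_2$, so these four unknowns vanish too. *q.e.d.*

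If $k$ is even, we divide the forms into pairs. Lemma 5 gives $k(n+1)/2$ terms on a dense set.

Next consider seven forms, with $n$ even. Apply Lemma 5 to two of them, and Lemma 6 to the other five with the basis $\ell_1,\dots,\ell_n$ from Lemma 5. Terms with the same linear form can be merged, so $7n/2+1$ terms suffice on a dense set. For odd $n$, we add a variable and afterwards set it equal to zero. This gives $7(n+1)/2+1$ terms.

Finally, for odd $k\ge7$, we divide the forms into one group of seven and $(k-7)/2$ pairs. This completes the proof of Proposition 2.

## 5. Summary

We studied $r$-category problems in $R^n$ with polynomial discriminant functions of degree $d$, and obtained the following results as $n\to\infty$.

1. Unless $d=2$ and $r\in\{2,4,6\}$, asymptotically $\frac{r-1}{n+r}\binom{n+d}d$ hidden units are necessary and sufficient, both for the a posteriori probabilities and for the Bayes decision. No definable architecture uses asymptotically fewer parameters.
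2. If $d\ge3$ or $r\to\infty$, B-P reaches any prescribed accuracy with asymptotically this number of units.
3. The maximal real and complex ranks of forms of degree at least three, and of $n\times n\times n$ tensors, are asymptotic to the generic ranks.

Two Gaussian cases remain open. Theorem 1 and Lemma 5, with one leftover form diagonalized separately, give only

$$\tfrac32n-O(1)\le h(n,4,2)\le2n+4,\qquad \tfrac52n-O(1)\le h(n,6,2)\le3n+7 .$$

Theorem 3 concerns the cross-entropy, and it uses initial weights and learning rates scaled to the desired accuracy. We do not know whether the usual random initialization succeeds with so few units.
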